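\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\po}{\rightarrow_{\mathrm{po}}}
\newcommand{\ppo}{\rightarrow_{\mathrm{ppo}}}
\newcommand{\hb}{\rightarrow_{\mathrm{hb}}}
\newcommand{\co}{<_{\mathrm{co}}}
\newcommand{\coeq}{\leq_{\mathrm{co}}}
\newcommand{\prev}{\mathrm{prev}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\mem}[1]{\mathtt{mem}[#1]}
\newcommand{\prog}{\mathcal{P}}

\title{Locality beyond Store Atomicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A concurrent program is robust against a relaxed memory model if each of its computations has the trace of a sequentially consistent one.
Derevenetc, Meyer, and Schweizer showed that a store-atomic model built from store buffers is local: every non-robust program has a violation in which only one thread delays.
They left open whether Power is local.

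We prove locality for all non-speculative models in a framework with reordered loads and stores, non-atomic stores, full fences, and non-cumulative lightweight fences.
In a non-speculative model, loads wait for earlier branches, address computations, and loads from the same address.
We also show that, in these models, it suffices to delay one access together with those that the model forces to wait for it.

We then answer the question for the operational model of Power.
Locality holds for programs without barriers.
With \texttt{sync} or with \texttt{lwsync}, a linear number of threads may have to delay.
Locality also fails for the store-atomic architectures ARMv8 and RISC-V: for every $N\geq 3$, there is a non-robust program with $N$ threads in which every violation makes all threads delay.
Throughout, programs have no read-modify-write instructions.
\end{abstract}

\section{Introduction}
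Processors hide the latency of memory in several ways.
They buffer stores, they execute independent accesses out of order, and they run loads ahead of unresolved branches.
Some also let a store reach different threads at different times, and so give up \emph{store atomicity}.
Each of these optimizations can produce behavior that is impossible under sequential consistency (SC)~\cite{Lam79}.

A programmer can ignore all this if the program is \emph{robust}, which means that every relaxed computation has the happens-before trace of an SC computation.
A robustness checker has to search for a violating computation, and it gains from every theorem that restricts the shape of the violations it has to consider.

Derevenetc, Meyer, and Schweizer~\cite{DMS17} gave two such theorems.
By \emph{locality}, one may assume that all threads except one run as under SC.
By \emph{singularity}, one may assume that a single store is delayed, provided the program has no lightweight fences.
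Their model executes loads in order and has atomic stores.
They ask whether locality extends to Power, and more generally under which conditions a model is local.
We address both questions.

Our first result removes both restrictions on the model.
We work in a framework where the preserved program order and the set of atomic stores are parameters.
It has cumulative full fences, while all other ordering instructions act within a thread.
Theorem~\ref{thm:locality} states:
\emph{Every non-speculative model of the framework is local, whether or not its stores are atomic.}
Such a model may reorder all four kinds of pairs of loads and stores.

Our second result extends singularity to the same models, with lightweight fences allowed.
Theorem~\ref{thm:singularity} states:
\emph{It suffices to delay one access and the accesses that the model orders after it.}
Both theorems of~\cite{DMS17} are special cases.

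Our third result shows that the assumption on speculation is needed.
If loads may overtake independent loads and unresolved branches, no bound on the number of delaying threads holds (Theorem~\ref{thm:speculation}).
On ARMv8 and RISC-V, all threads may have to delay.
Among the models given by a reordering table, the local ones are exactly the non-speculative ones.

Finally, Theorem~\ref{thm:power} answers the question about Power:
\emph{The barrier-free Power model of~\cite{DM14} is local. The full model of~\cite{SSAMW11} is not, even if only \texttt{sync} or only \texttt{lwsync} is used.}
So store atomicity is neither necessary nor sufficient for locality.

The main text contains the definitions, the results, and the short proofs.
The remaining proofs are in the appendix.

\section{Related Work}
Trace-based robustness goes back to Shasha and Snir~\cite{SS88}.
Locality was first proved for TSO~\cite{BMM11}, and was turned into a reduction to SC reachability in~\cite{BDM13}.
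The closest work is~\cite{DMS17}, which covers PSO and an approximation of PGAS.
It minimizes a cost made of delays, reorderings, and length, and it already uses the idea that the local violation may have a different trace than the given one.
Figure~\ref{fig:results} compares the results.

\begin{figure}[t]
\centering
\begin{tabular}{l|c|l}
Memory model & Threads that may have to delay & Reference\\ \hline\hline
TSO & $1$ & \cite{BMM11}\\
Store buffers with lightweight fences\ & $1$ & \cite{DMS17}\\ \hline
Non-speculative, atomic or not & $1$ & Theorem~\ref{thm:locality}\\
Power without barriers & $1$ & Theorem~\ref{thm:power}\\
Power with \texttt{sync} & at least $N-1$ & Theorem~\ref{thm:power}\\
Power with \texttt{lwsync} & at least $\lfloor N/2\rfloor-1$ & Theorem~\ref{thm:power}\\
ARMv8, RISC-V & $N$ & Theorem~\ref{thm:speculation}
\end{tabular}
\caption{Worst case over the non-robust programs with $N\geq 3$ threads.}
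\label{fig:results}
\end{figure}

Our proof starts from the cancellation argument used for PGAS~\cite{CDMM13} and Power~\cite{DM14}.
One deletes a last instruction from a shortest violation and obtains a computation with an SC trace.
The normal forms derived there let all threads delay.
We delete the last instruction of the thread that finishes last.
Without speculation, the loads that are outstanding at this moment cannot influence control flow or addresses, and this lets us put all threads but one in order.
We need no cost function other than length.

Describing a violation as an SC computation followed by one stale access is also the basis of the monitor of Burckhardt and Musuvathi~\cite{BM08} and of the analysis of release/acquire by Lahav and Margalit~\cite{LM19}.
The second of our two witness forms follows this pattern.
Kobus Conrado et al.~\cite{KSAP26} recently placed robustness in PSPACE for all prefix-closed models definable in Kleene algebra with tests.
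Their structural result bounds the pathwidth of a violation.
Ours bounds the number of delaying threads, and it includes models that are not prefix-closed because they allow load buffering.

We take the parameterization by preserved program order and store atomicity from Alglave et al.~\cite{AMSS10,AMT14}.
Our counterexamples are assembled from familiar litmus patterns~\cite{SSAMW11}, namely message passing with a control dependency and independent reads of independent writes.

\section{Locality and Speculation on an Example}\label{sec:example}
The following program $\prog_n$ has the $n+2$ threads $v,u_1,\ldots,u_n,t$, where $n\geq1$.
All addresses are distinct and initially hold $0$.
\begin{align*}
v:\quad & \mem{x}\leftarrow 1;\ \mathtt{scfence};\ \mem{q}\leftarrow 1\\
u_i:\quad & r\leftarrow\mem{q};\ r'\leftarrow\mem{y};\ \mathtt{assert}\ r=1\wedge r'=0;\ \mem{z_i}\leftarrow 1\\
t:\quad & \mem{y}\leftarrow 1;\ \mathtt{scfence};\ r_1\leftarrow\mem{z_1};\ \ldots;\ r_n\leftarrow\mem{z_n};\\
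& \mathtt{assert}\ r_1=\dots=r_n=1;\ r\leftarrow\mem{x}
\end{align*}
The only way to violate SC is that all asserts succeed and $t$ finds $x$ unset.
Then $t$ passed its fence before $v$ did.
Thread $u_i$ found $y$ unset, so its second load ran before the fence of $t$.
It found $q$ set, so its first load ran after the fence of $v$.
Hence every $u_i$ executed its loads in reverse order.

To save a delay, one would like to run the loads of $u_1$ in order.
One of them then returns a different value, $z_1$ is never set, and the assert of $t$ fails.
This removes the load of $x$, although that load may have been executed long before.
Such an effect on the past is possible only because $t$ ran a load ahead of an unresolved assert.

Without speculation, the situation is different.
Once every thread has executed its last instruction, the loads that are still outstanding may return any values.
The executed instructions and their addresses stay the same.
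Our proof of locality uses this freedom.

\section{Concurrent Programs}
\paragraph*{Syntax}
We use the language of~\cite{DMS17}.
A program has finitely many threads.
Each is a control-flow graph over loads $r\leftarrow\mem{e}$, stores $\mem{e}\leftarrow e'$, register assignments, asserts, and \texttt{scfence}.
Expressions are total functions of the registers, over an arbitrary data domain.
Registers and memory are initialized to $0$.
We also admit lightweight fences and annotations such as acquire and release.
They leave the registers unchanged and matter only for the parameters of a model.

\paragraph*{Semantics}
A \emph{run} of a thread is a finite path from its initial label, with a value for each load, on which all asserts hold.
Its \emph{events} are the loads and stores, called \emph{accesses}, and the occurrences of \texttt{scfence}, called \emph{fences}.
We require a non-empty run to end in an event.
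The program order $\po$ is the strict total order of the events of a run.
The \emph{skeleton} of a run is its path together with the values of all address expressions, including operands of lightweight fences.

An expression \emph{depends} on a load if the result of the load flows into it through registers and assignments.
A load \emph{feeds} a store if the value expression of the store depends on it.
It \emph{guards} an event $b$ if some assert or address expression on the path up to and including $b$ depends on it.
For a load $r$, let $\prev(r)$ be the last store to the same address before $r$ in its run, if there is one.
Two loads of a run are \emph{twins} if they have the same address and no store to this address lies between them.

A \emph{model} assigns to each skeleton a set of \emph{atomic} stores and a transitive relation ${\ppo}\subseteq{\po}$, the \emph{preserved program order}.
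On a prefix of a skeleton, both are given by restriction.
We require that $a\po b$ implies $a\ppo b$ in the following cases:
\begin{description}
\item[(P1)] $a$ or $b$ is a fence.
\item[(P2)] $b$ is a store, and $a$ feeds $b$, guards $b$, or accesses the same address.
\item[(P3)] $b$ is a load, and its address depends on $a$ or $a$ feeds $\prev(b)$.
\end{description}
The model is \emph{store-atomic} if all stores are atomic.
It is \emph{non-speculative} if the implication also holds in these cases:
\begin{description}
\item[(P4)] $b$ is a load and $a$ guards $b$.
\item[(P5)] $a$ and $b$ are twins.
\end{description}
When we speak about one program, these conditions only have to hold for its skeletons.

A \emph{computation} consists of one run per thread and three further components.
The \emph{time order} $<$ is a strict total order on the events.
The \emph{coherence order} $\co$ totally orders the stores to each address.
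It starts with a virtual initial store, which precedes all events in time.
The \emph{source} $s(r)$ of a load $r$ is a store to the same address that carries the value of $r$.
For a store $w$ we put $s(w)=w$.
An access $a$ \emph{misses} a store $w$ if $s(a)\co w$.
We require:
\begin{description}
\item[(C1)] If $a\ppo b$, then $a<b$.
\item[(C2)] If $a\po b$ access the same address, then $s(a)\coeq s(b)$. The inequality is strict if $b$ is a store.
\item[(C3)] If a load $r$ reads from another thread, then $s(r)$ and, if it exists, $\prev(r)$ precede $r$ in time.
\item[(C4)] Let $a$ miss $w$. If $w$ is atomic, then $a<w$. Moreover, $a<f$ for every fence $f$ such that $b\po f$ for some access $b$ with $s(b)=w$.
\end{description}
So a fence makes all stores that its thread has written or read visible to everyone.
We will often use two consequences.
\begin{description}
\item[(O1)] By (C2), a load $r$ that reads from its own thread reads from $\prev(r)$. By (C2) and (C3), it does so whenever $r<\prev(r)$.
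\item[(O2)] By (C1)--(C3), the fence $f$ in (C4) satisfies $w<f$. Indeed, either $w\po f$ or $w<b<f$. Hence (C4) holds for every pair with $a<w$.
\end{description}

An event $a$ is \emph{overtaken} if $a\po b$ and $b<a$ for some $b$.
A store $w$ is \emph{late} if some access $a>w$ misses it.
An event is \emph{delayed} if it is overtaken or late, and a thread \emph{delays} if one of its events is delayed.
As with store buffers, a late store is charged to the thread that wrote it.

We list the instances of interest. Details are in Appendix~\ref{app:semantics}.\\[0.2cm]
{\bf Table Models}\quad
Choose a table $H\subseteq\{\text{load},\text{store}\}^2$, decide whether all or no stores are atomic, and decide whether (P4) is imposed.
Let $\ppo$ be the least transitive relation that satisfies (P1)--(P3), (P5), and possibly (P4), and that contains the program-order pairs whose kinds are in $H$.
With atomic stores, TSO omits only (store, load) from $H$, and PSO also omits (store, store).\\[0.2cm]
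{\bf Store Buffers}\quad
The model of~\cite{DMS17} extends PSO.
It orders a store $w$ before a later store if a lightweight fence that names the address of $w$ lies between them.
It is non-speculative, since every load is ordered before all later events.\\[0.2cm]
{\bf ARMv8 and RISC-V}\quad
Both architectures are store-atomic and let loads overtake branches~\cite{ADGHM21,RV19}.
We consider them without read-modify-writes and mixed-size accesses.
The time order is the global memory order.\\[0.2cm]
{\bf Power}\quad
We treat Power in its own operational semantics in Section~\ref{sec:power}.

\section{Robustness}
The \emph{trace} $\Tr(\tau)$ of a computation $\tau$ is a graph on its events.
It has an edge $a\hb b$ if $a\po b$, if $b$ is a load with source $a$, or if $a$ misses $b$.
The last case comprises the usual store order and conflict relation.
A program is \emph{robust} if each of its computations has the trace of an SC computation.

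\begin{lemma}[\cite{SS88}]
A computation has the trace of an SC computation if and only if its trace is acyclic.
\end{lemma}
Accordingly, a \emph{violation} is a computation with a cyclic trace.
For the rest of this section, the model is non-speculative.

\subsection{Minimal Violations}
A violation is \emph{minimal} if no violation of the program has fewer events.
Fix a minimal violation $\tau$.
Consider a non-empty run with last event $l$.
If $l$ is a load with $l<s(l)$, we say that its thread \emph{finishes at} $s(l)$, which is an event of the same thread by (C3).
Otherwise the thread finishes at $l$.

Let $t$ be the thread that finishes last in time.
Its last event $e$ is the \emph{final event} of $\tau$, and the event $d$ at which it finishes is the \emph{deadline}.
The definition and (P1) give:
\begin{description}
\item[(D1)] We have $e\leq d$, and $f\leq d$ for all fences $f$.
\item[(D2)] If $l$ is the last event of a thread other than $t$, then $l<d$. If $l$ is a load, then also $s(l)<d$.
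\item[(D3)] If $e$ is an access, then $s(d)=s(e)$. If $e$ is a store, then $d=e$.
\end{description}

A \emph{candidate} is a computation without values.
It consists of skeletons, a time order, a coherence order, and sources that satisfy (C1)--(C4).
The next lemma makes precise the freedom observed in Section~\ref{sec:example}.

\begin{lemma}[Values]\label{lem:values}
Consider a candidate over the skeletons of $\tau$, with or without $e$.
Assume that every load $r\neq e$ with $r<d$ in $\tau$ has the same source as in $\tau$.
Then the candidate can be given values that make it a computation.
\end{lemma}

\subsection{Cycles}
We can now delete the final event, even if it is a store that other threads read.

\begin{proposition}[Cycles]\label{prop:cycles}
Let $\tau$ be a minimal violation with final event $e$.
\begin{enumerate}
\item[(i)] There is a computation $\tau^-$ over the skeletons of $\tau$ without $e$ whose trace is acyclic and contains all edges of $\Tr(\tau)$ that do not touch $e$.
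It keeps the coherence order and all sources other than $e$.
\item[(ii)] Every cycle of $\Tr(\tau)$ contains $e$, and every event has a path to $e$.
\end{enumerate}
\end{proposition}

To build a new cycle, we will fix a time order and let it determine everything else.
Let $\prec$ be a total order on the events of given skeletons that extends $\ppo$.
Order the stores to each address by $\prec$.
Call a store \emph{visible} to a load $r$ if it has the same address and precedes $r$ in $\prec$ or in $\po$.
Let every load read from the $\prec$-last store visible to it.
This is the standard rule for a store-atomic memory with early reads.
Two accesses \emph{conflict} if they have the same address and at least one is a store.

\begin{lemma}[Scheduling]\label{lem:schedule}
This construction yields a candidate without late stores.
If $a\prec b$ conflict and $s(a)\preceq a$, then $a\hb^+b$.
\end{lemma}

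\section{Locality}
\begin{theorem}[Locality]\label{thm:locality}
Under a non-speculative model, a program fails to be robust if and only if it has a violation in which exactly one thread delays.
\end{theorem}

We prove a normal form that says more.
The \emph{cone} of an access $p$ is the set $\{p\}\cup\{b\mid p\ppo b\}$.

\begin{proposition}[Witnesses]\label{prop:witness}
Under a non-speculative model, every non-robust program has a violation of one of the following forms.
\begin{description}
\item[(W1)] No store is late, and the overtaken events are exactly the cone $D$ of one access $p$.
They come last in time and are executed in program order.
The set $D\setminus\{p\}$ contains no fence and no store to the address of $p$.
\item[(W2)] Exactly one edge of the trace points backwards in time.
It leads from the last event in time to a store $w$ of another thread, which this event misses.
The store $w$ is non-atomic and coherence-last for its address.
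\end{description}
\end{proposition}

In (W1), only the thread of $p$ delays.
In (W2), only $w$ is delayed.
So the proposition implies Theorem~\ref{thm:locality}.

Both witnesses start from an SC order of $\tau^-$.
Suppose another thread has an access $p$ that conflicts with $e$ and is executed after the deadline.
We take the cone of $p$ out of the SC order and execute it after $e$.
The last event of that thread is not in the cone, because it was executed before the deadline.
Its path to $e$ survives and closes a cycle.
If there is no such $p$, then $e$ misses a store that was executed before the deadline.
No fence can have made this store visible, so we may hide it from $e$.

\section{Singularity}
If an access is postponed to the end of a computation, (C1) forces its cone to follow.
By Proposition~\ref{prop:witness}, nothing else has to be delayed.

\begin{theorem}[Singularity]\label{thm:singularity}
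Under a non-speculative model, a program fails to be robust if and only if it has a violation whose delayed events are either the cone of one access or one non-atomic store.
\end{theorem}

Under TSO, the cone in (W1) consists of a store and all later stores of its thread.
With lightweight fences, it contains the stores that the fences hold back.
If the model holds nothing back, a single store remains.

\begin{corollary}\label{cor:single}
Assume that $\ppo$ orders every load before all later events.
Assume that it orders a store before a later access only if that access is a store to the same address or a fence lies between them.
Then every non-robust program has a violation in which exactly one event, a store, is delayed.
\end{corollary}
\begin{proof}
The model is non-speculative, and (W2) is as required.
In (W1), the access $p$ is overtaken, so it is a store.
Its cone contains no fence, so no fence follows it in program order.
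The cone also contains no other store to its address.
Hence $D=\{p\}$.\qed
\end{proof}
For atomic stores, this is the singularity theorem of~\cite{DMS17}.

\section{Speculation}
A \emph{load block} is a piece of a path that consists of asserts and of unannotated loads from pairwise distinct constant addresses.
A model \emph{speculates on branches} if $\ppo$ relates no two loads of a load block.
ARMv8 and RISC-V have this property.

\begin{theorem}[Speculation]\label{thm:speculation}
Let $N\geq 3$.
\begin{enumerate}
\item[(i)] Under every model that speculates on branches, there is a non-robust program with $N$ threads such that at least $N-1$ threads delay in every violation.
\item[(ii)] Under ARMv8 and RISC-V, there is a non-robust program with $N$ threads such that all threads delay in every violation.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $\prog_n$ from Section~\ref{sec:example} with $n=N-2$.
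For an address $a$, we write $W_a$ for the store to $a$, and $R_a$ and $R^i_a$ for the loads of $a$ by $t$ and $u_i$.
The fences are $f_v$ and $f_t$.
Execute the events in the order
\begin{equation}\label{eq:schedule}
R^1_y\cdots R^n_y\cdot W_y\cdot f_t\cdot R_x\cdot W_x\cdot f_v\cdot W_q\cdot R^1_q\cdots R^n_q\cdot W_{z_1}\cdots W_{z_n}\cdot R_{z_1}\cdots R_{z_n},
\end{equation}
and let every load read the latest store.
All asserts hold, and only pairs inside load blocks are inverted.
So this is a computation.
It has the cycle
\[
W_x\hb W_q\hb R^1_q\hb W_{z_1}\hb R_{z_1}\hb R_x\hb W_x .
\]

Next, consider any computation in which $R_x$ is absent or returns $1$.
List its events in the following order:
\begin{enumerate}
\item the loads $R^i_q$ that return $0$, the events of $v$, and the loads $R^i_q$ that return $1$;
\item the loads $R^i_y$ that return $0$, then $W_y$ and $f_t$, and the loads $R^i_y$ that return $1$;
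\item for increasing $i$, the events $W_{z_i}$ and $R_{z_i}$, with the load first if it returns $0$;
\item the load $R_x$.
\end{enumerate}
All edges of the trace point forwards in this list, so the trace is acyclic.

In a violation, therefore, $R_x$ is present and returns $0$.
By the asserts, all $R_{z_i}$ and $R^i_q$ return $1$ and all $R^i_y$ return $0$.
For every $i$ we obtain
\begin{equation}\label{eq:chain}
R^i_y<f_t<R_x<f_v<W_q<R^i_q<W_{z_i}<R_{z_i}.
\end{equation}
The first and third inequalities follow from (C4), the others from (C1) and (C3).
So $R^i_q$ and $R_{z_i}$ are overtaken, and $u_1,\ldots,u_n,t$ delay.

(ii) Let the threads $u_i$ read $x$ instead of $q$.
Replace $v$ by
\[
u_0:\quad \mem{x}\leftarrow 1;\ r'\leftarrow\mem{y};\ \mathtt{assert}\ r'=0;\ \mem{z_0}\leftarrow 1,
\]
and let $t$ read and test $z_0,\ldots,z_n$.
Both architectures let $R^0_y$ overtake $W_x$.
Hence \eqref{eq:schedule} is again a violation once we drop $f_v$ and $W_q$, replace $R^i_q$ by $R^i_x$, and put $R^0_y$, $W_{z_0}$, $R_{z_0}$ at the front of their groups.
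The above list, with $W_x$ in place of the events of $v$, again shows that $R_x$ returns $0$ in every violation.
Since stores are atomic, we get for all $j\geq0$ and $i\geq 1$
\[
R^j_y<W_y<f_t<R_x<W_x<R^i_x<W_{z_i}<R_{z_i}.
\]
So $W_x$, $R^i_x$, and $R_{z_i}$ are overtaken, and all threads delay.\qed
\end{proof}

\begin{corollary}[Dichotomy]
A table model is local if and only if it is non-speculative, that is, if and only if it imposes (P4) or has $(\mathrm{load},\mathrm{load})\in H$.
\end{corollary}
\begin{proof}
In these two cases, (P4) and (P5) hold and Theorem~\ref{thm:locality} applies.
Otherwise, no generating pair of $\ppo$ lies inside a load block.
The model then speculates on branches, and Theorem~\ref{thm:speculation} applies.\qed
\end{proof}

On ARMv8, a program can switch off speculation with the instruction \texttt{isb}.
This restores locality, in the presence of all \texttt{dmb} barriers and of acquire and release accesses.

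\begin{proposition}\label{prop:arm}
ARMv8 is local for the programs in which an \texttt{isb} separates every load from all earlier asserts and from all earlier accesses whose address depends on a load.
\end{proposition}

\section{Power}\label{sec:power}
We use the operational model of Sarkar et al.~\cite{SSAMW11} and, for programs without barriers, its formalization in~\cite{DM14}.
Appendix~\ref{app:semantics} recalls the rules.
In these models, a thread \emph{delays} unless it executes its instructions in order, each in one uninterrupted block of steps.
The block of a store has to propagate it to every thread that does not already hold a coherence-later store.

\begin{theorem}[Power]\label{thm:power}
\begin{enumerate}
\item[(i)] In the barrier-free model of~\cite{DM14}, every non-robust program has a violation in which exactly one thread delays.
\item[(ii)] In the model of~\cite{SSAMW11}, there is for every $n\geq1$ a non-robust program with $n+2$ threads and \texttt{sync} as its only kind of barrier such that at least $n+1$ threads delay in every violation.
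\item[(iii)] In the same model, there is for every $n\geq1$ a non-robust program with $2n+2$ threads, no branches, and \texttt{lwsync} as its only kind of barrier such that at least $n$ threads delay in every violation.
\end{enumerate}
\end{theorem}

Power speculates, so (i) is not an instance of Theorem~\ref{thm:locality}.
Without barriers, however, a speculated load can be executed later and still obtain the same value, because nothing forces newer stores to reach its thread.
We use this to move from Power to a non-speculative model, and then replay the witness of Proposition~\ref{prop:witness} on Power.
A \texttt{sync} does force stores to arrive, and (ii) follows with the program $\prog_n$.
Part (iii) has a different cause.
An \texttt{lwsync} is cumulative, so one late store holds back the stores of a whole chain of threads.

\section{Discussion}
Within our framework, locality does not rely on store atomicity or on executing loads in order.
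It holds as soon as outstanding loads cannot decide about events that have already been executed.
We have found two mechanisms that destroy it, branch speculation and cumulative lightweight fences.
For ARMv8, RISC-V, and full Power, a checker that lets only a bounded number of threads delay will therefore declare some non-robust programs robust.

Some questions remain open.
We have not treated read-modify-write instructions, and we have not derived an instrumentation from the witnesses.
Our characterization is exact for table models.
For general models, there is room between being non-speculative and speculating on branches.
An example is a model in which loads wait for all branches and store addresses, but not for the addresses of earlier loads.

\begin{thebibliography}{99}
\bibitem{ADGHM21} J.~Alglave, W.~Deacon, R.~Grisenthwaite, A.~Hacquard, and L.~Maranget. Armed cats: Formal concurrency modelling at Arm. \emph{ACM TOPLAS}, 43(2), 2021.
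\bibitem{AMSS10} J.~Alglave, L.~Maranget, S.~Sarkar, and P.~Sewell. Fences in weak memory models. In \emph{CAV}, LNCS 6174, pages 258--272, 2010.
\bibitem{AMT14} J.~Alglave, L.~Maranget, and M.~Tautschnig. Herding cats: Modelling, simulation, testing, and data mining for weak memory. \emph{ACM TOPLAS}, 36(2), 2014.
\bibitem{BDM13} A.~Bouajjani, E.~Derevenetc, and R.~Meyer. Checking and enforcing robustness against TSO. In \emph{ESOP}, LNCS 7792, pages 533--553, 2013.
\bibitem{BMM11} A.~Bouajjani, R.~Meyer, and E.~M\"ohlmann. Deciding robustness against total store ordering. In \emph{ICALP}, LNCS 6756, pages 428--440, 2011.
\bibitem{BM08} S.~Burckhardt and M.~Musuvathi. Effective program verification for relaxed memory models. In \emph{CAV}, LNCS 5123, pages 107--120, 2008.
\bibitem{CDMM13} G.~Calin, E.~Derevenetc, R.~Majumdar, and R.~Meyer. A theory of partitioned global address spaces. In \emph{FSTTCS}, pages 127--139, 2013.
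\bibitem{DM14} E.~Derevenetc and R.~Meyer. Robustness against Power is PSpace-complete. In \emph{ICALP}, LNCS 8573, 2014. arXiv:1404.7092.
\bibitem{DMS17} E.~Derevenetc, R.~Meyer, and S.~Schweizer. Locality and singularity for store-atomic memory models. arXiv:1703.04603, 2017.
\bibitem{KSAP26} G.~Kobus Conrado, S.~Spengler, M.~F. Atig, and A.~Pavlogiannis. A unifying metatheorem on weak-memory robustness. arXiv:2611.22663, 2026.
\bibitem{LM19} O.~Lahav and R.~Margalit. Robustness against release/acquire semantics. In \emph{PLDI}, 2019.
\bibitem{Lam79} L.~Lamport. How to make a multiprocessor computer that correctly executes multiprocess programs. \emph{IEEE Transactions on Computers}, 28(9):690--691, 1979.
\bibitem{SSAMW11} S.~Sarkar, P.~Sewell, J.~Alglave, L.~Maranget, and D.~Williams. Understanding POWER multiprocessors. In \emph{PLDI}, pages 175--186, 2011.
\bibitem{SS88} D.~Shasha and M.~Snir. Efficient and correct execution of parallel programs that share memory. \emph{ACM TOPLAS}, 10(2):282--312, 1988.
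\bibitem{RV19} A.~Waterman and K.~Asanovi\'c, editors. \emph{The RISC-V Instruction Set Manual, Volume I: Unprivileged ISA}, version 20191213, 2019.
\end{thebibliography}

\appendix
\section{Details on the Semantics}\label{app:semantics}
{\bf Store Buffers}\quad
A computation of~\cite{DMS17} becomes one of ours if every store is placed at the time it reaches memory.
Conversely, we replay one of our computations by issuing instructions as late as possible and moving stores to the all-addresses buffer in time order.
At a lightweight fence, we move all pending stores up to the last one, in time, that precedes the fence and has an address it names.
These stores have been issued, since the stores after the fence are ordered behind them.
In this replay, a thread without overtaken events runs as under SC, and the witness of Corollary~\ref{cor:single} buffers one store.\\[0.2cm]
{\bf ARMv8 and RISC-V}\quad
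For ARMv8, \texttt{scfence} is the full \texttt{dmb}, and $\ppo$ is the locally-ordered-before relation of~\cite{ADGHM21}.
It is the transitive closure of the pairs in (P1)--(P3) and the following pairs $a\po b$:
\begin{itemize}
\item $b$ is a load, and the address of $\prev(b)$ depends on $a$;
\item $b$ is a load, and an \texttt{isb} separates it from an earlier assert or access whose condition or address depends on $a$;
\item a \texttt{dmb ld} lies between them and $a$ is a load, or a \texttt{dmb st} lies between them and both are stores;
\item $a$ is an acquire, or $b$ is a release, or $a$ is a release and $b$ is an acquire.
\end{itemize}
The axioms of ARMv8 require coherence, and acyclicity of the union of $\ppo$ with the trace edges between different threads.
Coherence is (C2).
Given (C2), the linear extensions of this union are exactly the time orders that satisfy (C1), (C3), and (C4) with all stores atomic.
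We use RISC-V only for the program of Theorem~\ref{thm:speculation}(ii).
There, no thread accesses an address twice, and the preserved program order of~\cite{RV19} is the one generated by (P1) and (P2).\\[0.2cm]
{\bf Power without Barriers}\quad
The rules of~\cite[Section~2.1]{DM14} are as follows.
\begin{itemize}
\item A thread may fetch instructions along a path at any time.
An expression is \emph{known} once all loads it depends on are satisfied.
\item For each address, a thread has a \emph{view}, the last store propagated to it.
A committed store may be propagated to any thread whose view is coherence-earlier.
So views only increase.
\item A load $r$ with known address is satisfied once.
It reads the view, or it reads $\prev(r)$ \emph{early}.
The latter requires that $\prev(r)$ is uncommitted and that its address, its value, and the addresses of the stores between it and $r$ are known.
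\item An instruction commits after its \emph{commit predecessors}.
These are the instructions that compute its operands, all earlier asserts, and, for an access, all earlier accesses to the same address.
We close this notion under transitivity.
An access also needs all earlier addresses to be known, a load has to be satisfied, and an assert has to hold.
\item A committing store takes any position in the coherence order above the view of its thread, and becomes that view.
\item At the end, all fetched instructions are committed, and (C2) holds for the pairs that end in a load.
\end{itemize}
{\bf Power with Barriers}\quad
We need the model of~\cite{SSAMW11} only for programs with one store per address in which no thread accesses an address twice.
A load may be restarted, and we time it by its last satisfaction.
A store is timed by its commit.
We use the following rules.
\begin{description}
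\item[(S1)] A load returns the stored value if the store has been propagated to its thread, and $0$ otherwise.
Unless a barrier intervenes, it may be satisfied ahead of earlier loads and branches.
A store commits only after all earlier branches are resolved.
\item[(S2)] A \texttt{sync} or \texttt{lwsync} commits after the accesses before it and before the stores after it.
It keeps the loads on its two sides in order.
\item[(S3)] Such a barrier reaches a thread only after all stores that had reached its own thread when it committed.
A store that follows the barrier reaches a thread only after the barrier.
\item[(S4)] A \texttt{sync} is acknowledged once it has reached all threads.
Later accesses wait for the acknowledgment.
\end{description}

\section{Missing Proofs}
\begin{proof}[of Lemma~\ref{lem:values}]
In every candidate, a load $g$ that feeds $s(r)$ precedes $r$ in time.
If $r$ reads from another thread, this follows from (P2) and (C3).
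Otherwise it follows from (O1) and (P3).
So we can define values by recursion along the time order of the candidate.
A load that reads an initial store gets $0$.
Any other load gets the result of the value expression of its source, evaluated on the values of the loads that feed it.

We claim that every load $r\neq e$ with $r<d$ in $\tau$ keeps its value.
We use induction along the time order of $\tau$.
The source of $r$ is unchanged.
The loads that feed it precede $r$ in $\tau$.
They differ from $e$, which ends its run and feeds nothing.
Hence they keep their values, and so does $r$.

Let $g$ be a load on which an assert or an address expression depends.
Then $g$ guards the last event $l$ of its run, and in particular $g\neq e$.
By (P1), (P2), or (P4), together with (D1) and (D2), we have $g<l\leq d$ in $\tau$.
So $g$ keeps its value.
Therefore all asserts hold and all addresses agree with the skeletons.\qed
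\end{proof}

\begin{proof}[of Proposition~\ref{prop:cycles}]
(i) Let $R$ be the set of loads that read from $e$.
Since $e$ ends its run, these loads belong to other threads.
By (C3) and (D3), each $r\in R$ satisfies $d=e<r$.
Let $K(r)$ be the set of stores $w$ with $w\co e$ and $w<r$.
It contains the initial store.
By (C2) and (C3), it also contains $\prev(r)$ if this exists.

Delete $e$, together with any non-event instructions that then end its path, and restrict the time and coherence orders.
For $r\in R$, let the new source $s'(r)$ be the coherence-greatest element of $K(r)$.
Keep all other sources.
Conditions (C1) and (C3) are immediate.

For (C2), let $a\po b$ access the same address.
If $b\notin R$, the condition is inherited, because $s'(a)\coeq s(a)$ and $s'(b)=s(b)$.
Let $b\in R$.
If $a$ is a store, or a store to the address lies between $a$ and $b$, then
$s'(a)\coeq s(a)\coeq\prev(b)\coeq s'(b)$.
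Otherwise $a$ and $b$ are twins, so $a<b$ by (P5).
If $a\in R$, then $K(a)\subseteq K(b)$.
If $a\notin R$, then $s(a)\co e$, and $s(a)$ precedes $a$ in time or equals $\prev(a)=\prev(b)$.
Hence $s(a)\in K(b)$.
In both cases $s'(a)\coeq s'(b)$.

For (C4), let $a$ miss $w$ under the new sources.
Suppose it did not miss $w$ in $\tau$.
Then $a\in R$ and $s'(a)\co w\co e$.
So $w\notin K(a)$, which means $a<w$, and (O2) applies.
Suppose $a$ missed $w$ in $\tau$.
The only new obligations come from fences $f$ with $b\po f$ for some $b\in R$ with $s'(b)=w$.
Then $w\co e$, so $a$ misses $e$ in $\tau$.
Since $s(b)=e$, condition (C4) for $\tau$ yields $a<f$.

We have built a candidate, and only loads after $d$ have changed their source.
Lemma~\ref{lem:values} turns it into a computation $\tau^-$.
Sources have only moved down in the coherence order, so every edge that does not touch $e$ is retained.
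As $\tau^-$ has fewer events than $\tau$, its trace is acyclic.

(ii) By (i), every cycle contains $e$.
Consider $e$ together with all events that have a path to it.
This set is closed under program-order predecessors and sources, so the restriction of $\tau$ to it is a computation.
It contains all cycles.
By minimality, it contains all events.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:schedule}]
Condition (C1) holds by assumption.
For (C2), let $a\po b$ access the same address.
Suppose $b$ is a store.
Then $a\prec b$ by (P2).
Moreover $s(a)\preceq a$ or $s(a)\po a$, and either gives $s(a)\prec b$.
Suppose $b$ is a load.
If $a$ is a store, it is visible to $b$.
If $a$ is a load and a store to the address lies between the two, we combine the previous cases.
If they are twins, then $a\prec b$ by (P5), and every store visible to $a$ is visible to $b$.

A source in another thread is visible only if it precedes the load in $\prec$, and it was preferred to $\prev$ of the load.
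This gives (C3).
If a store $a$ misses $w$, then $a\prec w$ by definition.
If a load $a$ misses $w$, then $w$ is not visible to it, and again $a\prec w$.
So no store is late, and (C4) follows from (O2).

Let $a\prec b$ conflict, with $s(a)\preceq a$.
If $b$ is a store, then $a$ misses $b$.
Otherwise $a$ is a store visible to the load $b$.
Then $a$ equals or misses $s(b)$, and $s(b)\hb b$.\qed
\end{proof}

\subsection{Locality}
\begin{proof}[of Proposition~\ref{prop:witness}]
Let $\tau$ be a minimal violation with final event $e$ in thread $t$ and deadline $d$.
The symbols $<$, $\co$, and $s$ refer to $\tau$.
Since $e$ lies on a cycle and has no program-order successor, it is an access.
Let $x$ be its address.
Take $\tau^-$ from Proposition~\ref{prop:cycles}, and let $L$ be a topological order of its trace.
In $L$, the stores to each address appear in coherence order.
Moreover, the source in $\tau^-$ of every load is the last store to its address before it in $L$.\\[0.2cm]
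{\bf Case 1:} \emph{Some thread $u\neq t$ has an access that is later than $d$ and conflicts with $e$.}

Let $p$ be the last such access in the program order of $u$, and let $D$ be its cone.
By (C1), all events of $D$ are later than $d$.
By (D1), none is a fence.
By the choice of $p$, the set $D\setminus\{p\}$ has no store to $x$.
Let $l$ be the last event of $u$.
By (D2), we have $l\notin D$, and $s(l)\notin D$ if $l$ is a load.

Define $\prec$ by the sequence
\[
(L\text{ without }D)\cdot e\cdot(D\text{ in program order}).
\]
It inverts only program-order pairs $a\po b$ with $a\in D$ and $b\notin D$.
Since $D$ is closed under $\ppo$-successors, $\prec$ extends $\ppo$.
Every event of $D$ is overtaken by $l$, and no other event is overtaken.
Let $\rho$ be the candidate that Lemma~\ref{lem:schedule} builds from $\prec$.

We show that every load $r\neq e$ with $r<d$ keeps its source in $\rho$.
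Note that $r\notin D$.
By (C3) and (D3), it does not read from $e$, so its source in $\tau^-$ is $s(r)$.
\begin{itemize}
\item Suppose $\prev(r)$ exists and lies in $D$.
Then $r<d<\prev(r)$, so $s(r)=\prev(r)$ by (O1).
In $\prec$, this store comes after all stores outside $D$ and after all its program-order predecessors.
So it is the last store visible to $r$.
\item Otherwise, by (P2), no store to the address of $r$ that precedes $r$ in program order lies in $D$.
The stores visible to $r$ are then the stores to its address that precede it in $L$ and are not in $D$.
The store $s(r)$ is not in $D$, because it equals $\prev(r)$ or satisfies $s(r)<r<d$.
It is the last store to the address before $r$ in $L$, and hence the last visible one.
\end{itemize}
By Lemma~\ref{lem:values}, $\rho$ becomes a computation.

It remains to find a cycle.
Take a simple path from $l$ to $e$ in $\Tr(\tau)$.
No event on it except $l$ belongs to $u$.
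Such an event would have a program-order edge to $l$ and close a cycle that avoids $e$.
In particular, the path avoids $D$.
Each of its edges belongs to $\Tr(\tau^-)$ or ends in $e$, and thus points forwards in $\prec$.

No load on the path precedes its source in $\rho$.
For the threads other than $u$, this holds because they are executed in program order.
For $l$, it holds because $l$ keeps its source, which precedes it in $L$ and is not in $D$.
The program-order edges of the path persist in $\rho$.
Every other edge joins conflicting accesses, and Lemma~\ref{lem:schedule} replaces it by a path.
The same lemma gives $e\hb^+p$.
So $\Tr(\rho)$ contains the cycle
\[
e\hb^+p\po l\hb^+e,
\]
and $\rho$ has form (W1).\\[0.2cm]
{\bf Case 2:} \emph{All accesses of other threads that conflict with $e$ precede $d$.}

By (C3) and (D3), no load reads from $e$.
Since $e$ has an outgoing edge, it misses a store.
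Hence it misses the coherence-last store $w$ to $x$.
By (C2), the store $w$ does not belong to $t$, and so $w<d$.
By (D3), the access $d$ misses $w$ as well.
Now (C4) shows that $w$ is not atomic.
Together with (D1), it also shows:
\begin{equation}\label{eq:nofence}
\text{there are no access $b$ and fence $f$ with $s(b)=w$ and $b\po f$.}
\end{equation}

Define $\rho$ with the time order $L\cdot e$, and with the sources and coherence order of $\tau^-$.
If $e$ is a load, let it read from the immediate coherence predecessor of $w$.
If $e$ is a store, insert it directly before $w$.
Then $w$ is the only store that $e$ misses, and $e\hb w$ is the only edge that points backwards in time.

Conditions (C1) and (C3) follow at once.
For (C2), only pairs $a\po e$ need a check.
They satisfy $s(a)\coeq s(e)\co w$ in $\tau$, with $s(a)\neq e$.
So $s(a)$ is at most the predecessor of $w$ in $\tau^-$, as required.
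Condition (C4) holds for the forward edges by (O2).
It holds for the pair $(e,w)$ by \eqref{eq:nofence} and because $w$ is not atomic.
By Lemma~\ref{lem:values}, $\rho$ becomes a computation.

Take a simple path from $w$ to $e$ in $\Tr(\tau)$, and let $b\hb e$ be its last edge.
If this is not a program-order edge, then $s(b)\coeq s(e)\co w$.
So $b$ misses $w$, which closes a cycle that avoids $e$.
This is impossible, and hence $b\po e$.
The whole path therefore persists in $\rho$ and forms a cycle with $e\hb w$.
So $\rho$ has form (W2).\qed
\end{proof}

\subsection{Speculation}
\begin{proof}[of Proposition~\ref{prop:arm}]
For the programs in question, (P4) follows from (P3) and the clause for \texttt{isb}.
Let $M$ be the model obtained by adding all pairs of twins to $\ppo$ and closing transitively.
It is non-speculative, and its computations are ARMv8 computations.
By Theorem~\ref{thm:locality}, it suffices to show that every ARMv8 trace is a trace of $M$.

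Let $a\po b$ be twins.
We first note that, on ARMv8, $c\ppo a$ implies $c\ppo b$.
By transitivity, it suffices to check the generating pairs $(c,a)$.
If $a$ is an acquire, then $a\ppo b$.
If the address of $a$ depends on $c$, then $c$ guards $b$.
Every other clause that yields $(c,a)$ also yields $(c,b)$.

Now take an ARMv8 computation, and go through the loads $a$ of each thread in reverse program order.
Let $b$ be the next twin of $a$, and suppose that $b<a$.
If $s(a)\co s(b)$, then $s(b)\neq\prev(b)$ by (C2), so $b$ reads from another thread.
Then (C4) and (C3) give $a<s(b)<b$, a contradiction.
Hence $s(a)=s(b)$.
Move $a$ to the position directly before $b$.
Condition (C1) is kept by the previous paragraph.
Condition (C3) holds for $a$ because it holds for $b$, and moving a load to an earlier time cannot break (C4).
At the end, all twins are in order and the trace is unchanged.\qed
\end{proof}

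\subsection{Power}
Let $M_P$ be the following model for programs without barriers.
No store is atomic.
The relation $\ppo$ is the transitive closure of the pairs in (P2)--(P5) and of the pairs $(a,w)$ where the access $a$ is a commit predecessor of the store $w$.
This model is non-speculative.

\begin{lemma}\label{lem:topower}
Every trace of barrier-free Power, restricted to accesses, is a trace of $M_P$.
\end{lemma}
\begin{proof}
Take a Power computation, and keep its runs, sources, and coherence order.
Instructions after the last access of a thread are dropped.
Condition (C2) is given for pairs that end in a load.
Let $a\po b$ access the same address, with $b$ a store.
When $b$ commits, all earlier accesses to this address are committed.
So the view of the thread is at least $s(a)$, and $b$ is placed above it.
Hence (C2) holds.
Condition (C4) is vacuous.

Let $X$ consist of the pairs $(s(r),r)$ and $(\prev(r),r)$ for the loads $r$ that read from another thread.
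It remains to show that ${\ppo}\cup X$ is acyclic, for then any linear extension satisfies (C1) and (C3).
Let $c(w)$ be the moment at which the store $w$ commits, and $\ell(r)$ the moment at which the load $r$ is satisfied.
Let $\theta(r)$ be the minimum of $\ell$ over $r$ and its program-order-later twins.

If a load $r$ reads the view, then $\prev(r)$, if it exists, is already committed.
Otherwise it would later be placed above $s(r)$, contradicting (C2).
So the value of $\prev(r)$ is known when $r$ is satisfied, whether $r$ reads early or not.
Twins have the same $\prev$, and we obtain
\begin{equation}\label{eq:feed}
\ell(g)<\theta(r)\quad\text{whenever $g$ feeds $\prev(r)$.}
\end{equation}
Next we show
\begin{equation}\label{eq:ext}
c(w)<\theta(r)\quad\text{for all }(w,r)\in X.
\end{equation}
The load $r$ reads the view, so $c(w)<\ell(r)$.
Let $r'$ be a later twin with $\ell(r')<\ell(r)$.
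By (C2), we have $s(r)\coeq s(r')$, and $s(r)$ is strictly above $\prev(r)=\prev(r')$ if this exists.
So $r'$ reads the view as well.
Views only increase, and hence $s(r')=s(r)$.
Thus $(w,r')\in X$ and $c(w)<\ell(r')$.

Suppose there is a cycle, and expand its $\ppo$-edges into generating pairs.
The cycle cannot stay in one thread, so it contains a store.
Cut it at its stores into segments $w,r_1,\ldots,r_k,w'$, where the $r_i$ are loads.
We show $c(w)<c(w')$ for every segment, which is a contradiction.

If $k=0$, then $w$ is a commit predecessor of $w'$.
Let $k>0$.
A generating pair that ends in a load also starts in a load.
So $(w,r_1)\in X$, and by \eqref{eq:ext} it suffices to prove $\theta(r_i)<c(w')$ for $i=k,\ldots,1$.
The load $r_k$ is a commit predecessor or a guard of $w'$, and both kinds are satisfied before $w'$ commits.
Let $i<k$.
If $r_i$ guards $r_{i+1}$, which includes address dependencies, then it guards $w'$.
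If the two are twins, then $\theta(r_i)\leq\theta(r_{i+1})$.
If $r_i$ feeds $\prev(r_{i+1})$, the same inequality follows from \eqref{eq:feed}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:power}]
(i) By Lemma~\ref{lem:topower}, a program that is not robust against Power is not robust against $M_P$.
We take a witness from Proposition~\ref{prop:witness} and replay it on Power with the same trace.\\[0.2cm]
{\bf Form (W1):}\quad
We process the events in time order.
Every store is placed last in the coherence order and is propagated to all threads when it commits.
As no store of the witness is late, this produces its coherence order.
All threads except the thread $u$ of $p$ execute each instruction in one block.
Thread $u$ fetches its whole path at the start.
It satisfies each load and commits each store when its turn comes, and it commits all other instructions as soon as possible.

We check by induction that these steps are enabled.
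At the turn of a load $r$, its address and all earlier addresses are known by (P4).
If $\prev(r)$ exists and is uncommitted, it is the source of $r$ by (O1).
Its value is known by (P3), so $r$ can read it early.
Otherwise $s(r)<r$, and $r$ reads the view.
This is $s(r)$, because no store is late.

At the turn of a store $w$, all its guards and all accesses among its commit predecessors have had their turn.
In particular, all addresses up to $w$ are known.
By induction along program order, all commit predecessors of $w$ have been committed, so $w$ can commit.
In the same way, all instructions are committed at the end.
The final conditions follow from (C2).
Only $u$ delays.\\[0.2cm]
{\bf Form (W2):}\quad
Let $e$ be the last event in time and $t$ its thread.
We execute all events before $e$ as under SC, except that we do not propagate $w$ to $t$.
Suppose $t$ accessed the address of $w$ between $w$ and $e$.
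This access would not miss $w$, so it would read from the coherence-last store $w$.
Since $e$ misses $w$, this contradicts (C2).
So all loads before $e$ obtain their sources.

At the turn of $e$, the view of $t$ is the predecessor of $w$ among the stores executed so far.
If $e$ is a load, it reads this view.
If $e$ is a store, it commits directly below $w$, and all other threads already hold the coherence-later store $w$.
Only the thread of $w$ delays.

\medskip
(ii) Take $\prog_n$ with \texttt{sync} for \texttt{scfence}.
By (S1), the order \eqref{eq:schedule} can be executed, with every store and barrier propagated at once.
So the program is not robust.
The proof of Theorem~\ref{thm:speculation} determined the values that the loads return in a violation from the trace alone, and this applies here as well.
Let $f_t$ and $f_v$ stand for the acknowledgments.
By (S2)--(S4), the store $W_y$ has reached all threads at $f_t$, and $W_x$ has reached all threads at $f_v$.
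This gives the first and third inequalities of \eqref{eq:chain}.
The others follow from (S1) and (S4).
So $u_1,\ldots,u_n,t$ satisfy loads out of order.

\medskip
(iii) Take the threads
\begin{align*}
a_1:\quad & \mem{x_0}\leftarrow1;\ \mathtt{lwsync};\ \mem{x_1}\leftarrow1\\
a_i:\quad & r\leftarrow\mem{x_{i-1}};\ \mathtt{lwsync};\ \mem{x_i}\leftarrow1 \qquad(1<i\leq n)\\
a_{n+1}:\quad & r\leftarrow\mem{x_n};\ \mathtt{lwsync};\ r'\leftarrow\mem{y_0}
\end{align*}
and threads $b_1,\ldots,b_{n+1}$ with the roles of $x$ and $y$ exchanged.
Each address has one store and one load, and each thread has two accesses.
If directions are ignored, the possible trace edges between accesses form a single ring.
So a computation is a violation exactly if all accesses are present, the loads of $x_0$ and $y_0$ return $0$, and all other loads return $1$.
To obtain one, run $a_1,\ldots,a_{n+1}$ in turn and propagate their stores and barriers only among them.
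Then do the same for $b_1,\ldots,b_{n+1}$.

Consider any violation.
By symmetry, assume that the load of $x_0$ is satisfied after the load of $y_0$.
By (S2), the stores to $x_1,\ldots,x_n$ are committed before the load of $y_0$ is satisfied.
For $1\leq i\leq n$, the store to $x_{i-1}$ has reached $a_i$ when the barrier of $a_i$ commits.
By (S3), it reaches $b_{n+1}$ before the store to $x_i$ does.
When $b_{n+1}$ reads $0$ from $x_0$, the store to $x_0$ has not reached it.
Hence none of the committed stores to $x_1,\ldots,x_n$ has reached it either, and $a_1,\ldots,a_n$ delay.\qed
\end{proof}

\end{document}
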